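\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label=(\alph*)}

\title{How far can one user move an item's rating?\\ The price of reporting on the consensus scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raban's rating estimator corrects for personal rating scales and reports its output on a consensus scale, the Wasserstein barycenter of the users' rating distributions. Its error bounds require the items to be well separated. Without separation, a single user can reverse its output, whereas one of $n$ users moves an average by at most $1/n$. We determine how much of this stability can be recovered when every user rates all $M$ items. Fix $0<\eta<1/4$, and consider deterministic estimators which respect unanimous preferences and whose output is always within Wasserstein-2 distance $\eta$ of the barycenter. For $n\ge 6M^3\log_2M$, the smallest achievable worst-case effect of one user on one item's rating is $M^{-1/2+o(1)}$ as $M\to\infty$. The lower bound holds for every $n$. The upper bound comes from an estimator, built on the divisibility properties of Hadamard matrices, which equals Raban's on well-separated data and keeps its $1/\sqrt n$ rate. For even $n$, every estimator in the class that uses only Raban's primitive ratings and the barycenter leaves one user a constant effect. If the output must follow the barycenter exactly, then in the same range of $n$ the optimal worst-case displacement of an item is between order $M^{1/2}$ and order $M^{7/9}$ positions.
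\end{abstract}

\section{Introduction}

Averaging is the usual way to turn individual ratings into aggregate ones. It ignores the fact that people rate on different scales, and when they disagree it compresses all items toward the middle of the range. Raban \cite{Rab24} addressed both problems with a two-step estimator $R$. The first step transports each user's ratings to the Wasserstein barycenter $\widehat\mu$ of the personal rating distributions, and averages them into \emph{primitive ratings} $R_0$. The second step stretches the primitive ratings so that their distribution is $\widehat\mu$ again. For $M$ items and $n$ iid users, Theorem 5.7(a) of \cite{Rab24} bounds the expected $L^2$ error of $R$ by
\begin{equation}\label{eq:raban}
\frac1{2\sqrt n}+4Me^{-n\delta^2/8},
\end{equation}
where $\delta$ is the smallest gap between the population values of the primitive ratings.

This bound says nothing when items are nearly tied. In that regime, $R$ loses a guarantee which the average has on every data set, namely that one user changes each rating by at most $1/n$.

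\begin{example}\label{ex:reverse}
Let $n$ be odd, and let every user give each of the ratings $1/M,2/M,\dots,1$ to one item. Suppose that half of the first $n-1$ users agree on one order and the other half on the opposite order. Their ratings cancel, so $R$ returns exactly the ratings of the last user. That user can move any item from the bottom of the scale to the top, however large $n$ is.
\end{example}

How far can $R$ be improved in this respect, if we keep its defining feature of reporting on the consensus scale?

\paragraph*{Our contributions.}
We study deterministic estimators for complete data which are \emph{Pareto}, meaning that they never reverse a unanimous preference. The \emph{scale error} of an estimator is the largest $W_2$ distance between the distribution of its output and $\widehat\mu$. Its \emph{influence} is the largest change that one user can cause in one item's rating.

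Our first contribution is a pair of lower bounds for Pareto estimators with scale error at most $\eta<1/4$. Every such estimator has influence at least $(\frac14-\eta)\sqrt{2/\min\{n,M\}}$, so influence does not vanish as the number of users grows (Theorem~\ref{thm:lower}). If $n$ is even and the estimator depends only on $R_0$ and $\widehat\mu$, its influence is at least $(\frac14-\eta)/\sqrt2$ (Theorem~\ref{thm:post}). In particular, no change to the second step of $R$ can produce a stable estimator in this class.

Our second and main contribution is a construction showing that the exponent $1/2$ is correct. For $0<\eps\le1/2$, large $M$, and $n\ge6M^3\log_2M$, we give a Pareto estimator with influence at most $M^{-1/2+\eps}$ and scale error at most $M^{-\eps^2/9}$ (Theorem~\ref{thm:main}). These guarantees hold for all ratings in $[0,1]$, including ratings with ties. The estimator equals $R$ on well-separated data, and for large $n$ it satisfies \eqref{eq:raban} with $32$ in place of $8$.

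Our third contribution concerns scale error zero. In the same range of $n$, we construct a Pareto estimator under which no user can move any item by more than $80M^{7/9}$ positions (Theorem~\ref{thm:exact}). Here we prove only the lower bound $\sqrt{M/8}$, so the exponent remains open. Even for ordinary rankings, we know of no earlier deterministic Pareto rule with worst-case displacement $o(M)$.

\paragraph*{Related work.}
Our notion of influence is, up to replacing a user instead of deleting one, the \emph{Lipschitz resilience} of Allouah, Guerraoui, Hoang and Villemaud \cite{AGHV24}. They give a resilient method which corrects affine personal scales and allows sparse data. Its output is guaranteed to be spread out when the users are unanimous, whereas we require this on every data set. Resilience is extended to metric and Wasserstein spaces in \cite{BTZ26}. Liang, Soloff, Barber and Willett \cite{LSBW25} obtain stability for rankings, without a separation assumption, by returning a set of rankings. Sensitivity to one voter in single-winner elections is studied in \cite{SFKY26}.

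Obstructions to continuous preference aggregation go back to Chichilnisky \cite{Chi82}, with a discrete counterpart due to Baigent \cite{Bai87}. The closest precedent for our methods is the work of Azrieli and Shmaya on Lipschitz games \cite{AS13}. They combine a fixed point with concentration of measure to find approximate pure equilibria. They also use a sign matrix, from the Gale--Berlekamp switching game, to show that their square-root threshold is nearly sharp. Our Theorem~\ref{thm:lower} follows the pattern of their first argument, and our use of a sign matrix is inspired by the second. We need more from the matrix, because almost all pairs of coordinates must be kept apart simultaneously. This is where divisibility enters.

Three further ingredients are borrowed. The expansion of Sylvester's Hadamard matrix in powers of $2$ is classical, and is the computation behind its Smith normal form. The stability of picking sequences is folklore in fair division, and we prove it by the argument of Crandall and Tartar \cite{CT80}. Switching between estimators according to the distance to instability is an idea from differential privacy \cite{DL09}.

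\paragraph*{Outline of the stabilized estimator.}
Stretching a vector of scores onto a scale is unstable when many scores crowd into a short interval. We therefore build scores which change slowly and are never crowded.
\begin{itemize}
\item[] \textbf{Step 1.} (Counts): Convert the ratings into integer counts which respect unanimous preferences with a large margin, and of which one user can change at most four.
\item[] \textbf{Step 2.} (Spreading): Replace each unit of each count by a column of a Hadamard matrix, up to sign. The resulting scores track the counts. Modulo a large power of $2$ they can form only a few patterns, so one fixed shift spreads out all of these patterns at once.
\item[] \textbf{Step 3.} (Rescaling): Transport the scores to $\widehat\mu$, either exactly or with slight smoothing.
\end{itemize}

\paragraph*{Outline.}
Section~\ref{sec:framework} sets up the problem, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:scores} carries out Steps 1 and 2. Section~\ref{sec:estimator} carries out Step 3 and states the upper bounds. The proofs are in the appendix.

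\section{A framework for stable aggregation}\label{sec:framework}

\subsection{Setup of the problem}

The items are $V=\{0,\dots,M-1\}$, where $M\ge2$. A \emph{data set} is a matrix $X=(r_{i,a})\in[0,1]^{n\times V}$, in which row $i$ holds the ratings of user $i$. Two data sets are \emph{neighbors} if they differ in at most one row. Primes will denote quantities computed from a neighbor $X'$ of $X$. For $v\in\R^V$, we write $\|v\|^2=\frac1M\sum_av_a^2$, and $\operatorname{law}(v)=\frac1M\sum_a\delta_{v_a}$. The norms $\|v\|_1$ and $\|v\|_\infty$ are the usual unnormalized ones.

Let $r_{i,(j)}$ be the $j$-th lowest rating of user $i$. The barycenter $\widehat\mu$ puts mass $1/M$ at each of
\[
q_j:=\frac1n\sum_{i=1}^nr_{i,(j)},\qquad 1\le j\le M.
\]
With $\rho_i(a):=\#\{b:r_{i,b}\le r_{i,a}\}$, the estimators of \cite{Rab24} are
\[
R_0(a)=\frac1n\sum_{i=1}^nq_{\rho_i(a)},\qquad R(a)=q_{\#\{b\,:\,R_0(b)\le R_0(a)\}}.
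\]
The \emph{gap} of a data set is $\Delta(X):=\min_{a\ne b}|R_0(a)-R_0(b)|$. If $\Delta(X)>0$, then $\operatorname{law}(R)=\widehat\mu$.

We identify a ranking of $V$ with the row which gives the rating $j/M$ to the $j$-th lowest item. A data set made of such rows is called \emph{ranking data}.

\subsection{Requirements on an estimator}

An \emph{estimator} is any map $T$ from data sets to $\R^V$. We consider two requirements.
\begin{itemize}
\item[] (P). (Pareto): If $r_{i,a}>r_{i,b}$ for every $i$, then $T(X)_a\ge T(X)_b$.
\item[] (S$_\eta$). (Scale error at most $\eta$): $W_2(\operatorname{law}(T(X)),\widehat\mu)\le\eta$ for every $X$.
\end{itemize}
The \emph{influence} of $T$ is
\[
\omega(T):=\sup_{X,X'\text{ neighbors}}\|T(X)-T(X')\|_\infty .
\]
By the triangle inequality, $t$ users together can move any rating by at most $t\,\omega(T)$.

Each requirement alone is compatible with influence $1/n$. The average satisfies (P), and the estimator $T(X)_a=q_{a+1}$, which ignores preferences, satisfies (S$_0$). The estimator $R$ satisfies (P), and it has no scale error on data with positive gap. However, Example~\ref{ex:reverse} shows that $\omega(R)\ge1-1/M$ for odd $n$.

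\section{Lower bounds on the influence of one user}\label{sec:lower}

Both lower bounds rest on the following consequence of Brouwer's theorem.

\begin{lemma}[Balancing]\label{lem:balance}
Let $m>0$, and let $G:[0,m]^V\to\R^V$ be continuous. Suppose that $G_a(y)\ge G_b(y)$ whenever $y_a=m$ and $y_b=0$. Then there is a point $y$ at which all coordinates of $G(y)$ are equal.
\end{lemma}

We apply the lemma to the expected output of $T$ on a random data set in which at most $M$ users are random. At the balanced point, the expected output is constant across items, while every realized output is spread out. The random users must account for all of this spread.

\begin{theorem}[Lower bound for all estimators]\label{thm:lower}
Let $n\ge1$ and $0\le\eta<1/4$. If $T$ satisfies (P) and (S$_\eta$), then there are neighbors $X,X'$, both ranking data, with
\[
\|T(X)-T(X')\|_\infty\ge\|T(X)-T(X')\|\ge\Big(\frac14-\eta\Big)\sqrt{\frac2{\min\{n,M\}}}.
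\]
\end{theorem}

If $T$ sees the data only through the primitive ratings and the barycenter, then two users can imitate all $M$ sources of randomness.

\begin{theorem}[Lower bound for post-processing]\label{thm:post}
Let $n$ be even and $0\le\eta<1/4$. Suppose that $T$ satisfies (P) and (S$_\eta$), and that $T(X)$ is a function of $(R_0,\widehat\mu)$. Then
\[
\omega(T)\ge\frac1{\sqrt2}\Big(\frac14-\eta\Big).
\]
\end{theorem}

\begin{remark}
Both proofs use only ranking data, so the obstruction is present even when all personal scales agree. It comes from the stretching step.
\end{remark}

\section{Scores which are stable and never crowded}\label{sec:scores}

Throughout the rest of the paper,
\[
d:=\lceil\log_2M\rceil,\qquad L:=2^d,\qquad B:=(d+1)L,\qquad N:=M^2B.
\]
Note that $M\le L<2M$ and $16\le N\le6M^3\log_2M$.

\subsection{Counts which respect unanimous preferences}

Suppose that we are given a list of $N$ rankings. Divide its entries, in a fixed way, into $MB$ batches of $M$ entries. Assign $B$ batches to each item $c$, and call $c$ the \emph{anchor} of those batches.

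Each batch builds a set of items, starting from the empty set. Its $M$ rankings act in turn. For a given ranking, an item is \emph{eligible} if it is ranked at least as high as the anchor. The ranking adds its favorite eligible item which is not yet in the set, and does nothing if there is none. Let $z_a$ be the number of batches whose final set contains $a$.

\begin{lemma}[Sparse Pareto counts]\label{lem:counts}
The counts $z\in\Z_{\ge0}^V$ have the following properties.
\begin{enumerate}
\item Changing one entry of the list changes $z$ by at most $2$ in the norm $\|\cdot\|_1$.
\item If every entry ranks $a$ above $b$, then $z_a-z_b\ge B$.
\end{enumerate}
\end{lemma}

\subsection{Spreading the counts with a Hadamard matrix}

For integers $a,s\ge0$, with binary digits $a_j,s_j$, let
\[
H(a,s):=(-1)^{a_0s_0+\dots+a_{d-1}s_{d-1}}.
\]
This is Sylvester's Hadamard matrix, extended periodically. Fix $k\in\{0,\dots,d\}$, and put
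\[
p:=2^k,\qquad\Gamma:=\sum_{S\subseteq\{0,\dots,d-1\}}(k-|S|)_+ .
\]
Given an \emph{offset} $\xi\in\{0,\dots,p-1\}^V$, define $\Phi:\Z_{\ge0}^V\to\Z^V$ by
\begin{equation}\label{eq:phi}
\Phi_a(z):=\xi_a+\sum_{c\in V}\ \sum_{s=0}^{z_c-1}H(c,s)H(a,s).
\end{equation}

\begin{lemma}[Spreading]\label{lem:spread}
There is an offset $\xi$ such that the following hold for all $z,z'\in\Z_{\ge0}^V$.
\begin{enumerate}
\item $\|\Phi(z)-\Phi(z')\|_\infty\le\|z-z'\|_1$.
\item If $z_a-z_b\ge B$, then $\Phi_a(z)>\Phi_b(z)$.
\item For every $w\ge1$, any set of $w$ consecutive integers contains $\Phi_a(z)$ for at most $2wM/p+3\Gamma$ items $a$.
\end{enumerate}
\end{lemma}

By Lemma~\ref{lem:balance}, a continuous function of real counts which satisfies (b) must somewhere give all items the same score. The point of Lemma~\ref{lem:spread} is that integer counts can avoid this collapse. Indeed, $\Gamma$ is much smaller than $M$ as long as $k/d$ is bounded away from $1/2$ from below, so we may take $p$ almost as large as $\sqrt M$.

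\subsection{From ratings to scores}

Assume that $n\ge N$. For a data set $X$, put
\[
\tau:=\Big(\frac{n\Delta(X)}4-1\Big)_+,\qquad \ell:=\min\{N,\lfloor\tau\rfloor\}.
\]
Form a list of $N$ rankings as follows. The first $\ell$ entries are copies of the ranking by $R_0$, which has no ties if $\ell\ge1$. For $\ell<i\le N$, entry $i$ is the ranking by user $i$'s ratings, with ties broken by item label. Thus the primitive ratings take over the list one entry at a time as the gap grows.

Let $z$ be the counts of this list, and define the \emph{scores} $x:=\Phi(z)$. Let $\pi(a)\in\{1,\dots,M\}$ be the position of $a$ when the items are sorted by increasing score, with ties broken by label.

\begin{proposition}[Properties of the scores]\label{prop:scores}
Let $n\ge N$.
\begin{enumerate}
\item For neighbors, $|\tau-\tau'|\le1$ and $\|x-x'\|_\infty\le4$.
\item If $r_{i,a}>r_{i,b}$ for every $i$, then $x_a>x_b$.
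\item If $\tau\ge N$, then $\pi$ is the ranking by $R_0$, so that $q_{\pi(a)}=R(a)$ for all $a$. If a neighbor also has $\tau'\ge N$, then $\pi=\pi'$.
\end{enumerate}
\end{proposition}

\section{The stabilized estimator}\label{sec:estimator}

\subsection{The optimal exponent}

Fix $0<\eps\le1/2$. Compute the scores with $k=\lfloor(1-\eps)d/2\rfloor$, and let $h:=M^{-\eps^2/4}$. Let $Q(u)=q_{\lceil Mu\rceil}$ be the quantile function of $\widehat\mu$, extended by $q_1$ for $u\le0$ and by $q_M$ for $u>1$. With $\psi(t):=\min\{1,\frac12(1+t)_+\}$, define smoothed ranks and ratings by
\[
u_a:=\frac1M\sum_{b\in V}\psi\Big(\frac{x_a-x_b}{hp}\Big),\qquad
\widetilde R(a):=\frac1h\int_{u_a}^{u_a+h}Q(v)\,dv .
\]
The \emph{stabilized estimator} turns the smoothing off when the gap is large:
\[
R^*(a):=(1-\lambda)\widetilde R(a)+\lambda\,q_{\pi(a)},\qquad
\lambda:=\min\Big\{1,\frac{(\tau-N)_+}N\Big\}.
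\]

\begin{theorem}[Stability of $R^*$]\label{thm:main}
For each $0<\eps\le1/2$ there is an $M_0$ such that the following hold for all $M\ge M_0$ and $n\ge N$.
\begin{enumerate}
\item $R^*$ satisfies (P).
\item $R^*$ has scale error at most $M^{-\eps^2/9}$.
\item $\omega(R^*)\le M^{-1/2+\eps}$.
\item $R^*=R$ on every data set with $\Delta(X)\ge9N/n$.
\end{enumerate}
\end{theorem}

For fixed $\eta>0$, the bound in (b) is at most $\eta$ once $M$ is large. Theorems~\ref{thm:lower} and~\ref{thm:main} therefore determine the exponent.

\begin{corollary}
Fix $0<\eta<1/4$. As $M\to\infty$, uniformly over $n\ge6M^3\log_2M$,
\[
\inf\{\omega(T):T\text{ satisfies (P) and (S$_\eta$)}\}=M^{-1/2+o(1)}.
\]
\end{corollary}

\begin{remark}
Some condition on the gap is needed in (d). The data sets in Example~\ref{ex:reverse} have gap $1/(nM)$, and an estimator which agrees with $R$ on all of them has influence at least $1-1/M$.
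\end{remark}

\subsection{Reporting exactly on the consensus scale}

With scale error zero, a small change in rating cannot be guaranteed for all scales. If every user rates half of the items $0$ and the other half $1$, then every output rating is $0$ or $1$, and any change in a rating has size $1$. We therefore measure displacement in positions. Compute the scores with $k=\lfloor2d/9\rfloor$, and let $R^\circ(a):=q_{\pi(a)}$.

\begin{theorem}[Stability of $R^\circ$]\label{thm:exact}
Let $M\ge2$ and $n\ge N$. Then $R^\circ$ satisfies (P) and (S$_0$), and it equals $R$ whenever $\Delta(X)\ge9N/n$. For all neighbors and all items $a$,
\[
|\pi(a)-\pi'(a)|\le80M^{7/9}.
\]
Conversely, for any assignment of positions to data sets such that $a\mapsto q_{\pi(a)}$ satisfies (P), some item moves by at least $\sqrt{M/8}$ positions between some pair of neighbors.
\end{theorem}

In particular, on a data set where consecutive values $q_j$ differ by at most $K/M$, one user changes each rating $R^\circ(a)$ by at most $80KM^{-2/9}+1/n$.

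\subsection{Consistency}

Now let the rows of $X$ be iid. Put $\bar q_j:=\E[r_{1,(j)}]$ and $g(a):=\E[\bar q_{\rho_1(a)}]$, and assume that
\[
\delta:=\min_{a\ne b}|g(a)-g(b)|>0 .
\]
Define $\theta\in\R^V$ by giving the value $\bar q_j$ to the item with the $j$-th smallest value of $g$. For $M$ items of distinct quality, $\theta$ is the vector of consensus qualities specified by assumptions (A1) and (A2) of \cite{Rab24}.

\begin{proposition}[Rate of convergence]\label{prop:rate}
Let $T$ be $R^*$ (with $M\ge M_0$) or $R^\circ$. If $n\ge18N/\delta$, then
\[
\mathbb P(T\ne R)\le4Me^{-n\delta^2/32},\qquad
\E\|T-\theta\|\le\frac1{2\sqrt n}+4Me^{-n\delta^2/32}.
\]
\end{proposition}

\begin{remark}[Scope]
The constructions identify what is possible, and are not proposed for practical use. They need complete data and $n\ge N$, and their bounds are informative only for very large $M$. On data with a small gap, their output depends on the labels of the users and items. We do not determine the optimal influence for $n<N$, or the correct exponent between $1/2$ and $7/9$ in Theorem~\ref{thm:exact}.
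\end{remark}

\appendix

\section{Proofs of Lemma~\ref{lem:balance}, Theorem~\ref{thm:lower} and Theorem~\ref{thm:post}}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Let $\bar G(y)$ be the mean of the coordinates of $G(y)$. By Brouwer's theorem, the continuous map of $[0,m]^V$ to itself given by
\[
y_a\longmapsto\min\big\{m,\ (y_a-G_a(y)+\bar G(y))_+\big\}
\]
has a fixed point $y$. At this point, $G_a(y)<\bar G(y)$ forces $y_a=m$, and $G_b(y)>\bar G(y)$ forces $y_b=0$. If $G(y)$ were not constant, then both cases would occur, contradicting the hypothesis.
\end{proof}

For ranking data, $\widehat\mu$ is uniform on $\{1/M,\dots,1\}$, and $R_0$ is the average of the rows. The variance of $\widehat\mu$ is $(M^2-1)/(12M^2)\ge1/16$. Hence (S$_\eta$) implies that, for ranking data and every real $c$,
\begin{equation}\label{eq:spread}
\|T(X)-c\one\|=W_2(\operatorname{law}(T(X)),\delta_c)\ge W_2(\widehat\mu,\delta_c)-\eta\ge\tfrac14-\eta .
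\end{equation}
For $e\subseteq V$, let $r^\uparrow(e)$ be the ranking which puts $e$ above $V\setminus e$ and orders each part by increasing label. Let $r^\downarrow(e)$ do the same with decreasing labels.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $y\in[0,n]^V$, form random sets $e_1,\dots,e_n$ by putting $a$ in $e_i$ with probability $\min\{1,(y_a-i+1)_+\}$, independently over all pairs $(i,a)$. Let $X$ have rows $r^\uparrow(e_i)$, and let $G(y):=\E[T(X)]$. The function $G$ is a polynomial in these probabilities, so it is continuous.

If $y_a=n$ and $y_b=0$, then every user rates $a$ above $b$, and (P) gives $G_a(y)\ge G_b(y)$. By Lemma~\ref{lem:balance}, we may fix $y$ with $G(y)=c\one$ for some $c$.

The rows are independent. Row $i$ is deterministic unless $i-1<y_a<i$ for some $a$, so at most $\min\{n,M\}$ rows are random. Let $X^{(i)}$ be $X$ with row $i$ replaced by an independent copy. The Efron--Stein inequality \cite[Theorem 3.1]{BLM13} states that $\operatorname{Var}f(X)\le\frac12\sum_i\E[(f(X)-f(X^{(i)}))^2]$ for square-integrable $f$. Applying it to each coordinate of $T$ and using \eqref{eq:spread}, we get
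\[
\Big(\frac14-\eta\Big)^2\le\E\|T(X)-G(y)\|^2\le\frac12\sum_{i=1}^n\E\|T(X)-T(X^{(i)})\|^2 .
\]
At most $\min\{n,M\}$ terms on the right are nonzero. So some realization of some pair $(X,X^{(i)})$ satisfies the claimed bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Write $n=2m$. Given sets $e_1,\dots,e_m\subseteq V$, let the $i$-th pair of users submit $r^\uparrow(e_i)$ and $r^\downarrow(e_i)$. We have
\[
r^\uparrow(e)+r^\downarrow(e)=\one_e+\frac{M+1-|e|}M\,\one .
\]
Therefore $R_0$ depends only on $z:=\sum_i\one_{e_i}$. Since $\widehat\mu$ is fixed, the output of $T$ is a function $F(z)$ of $z\in\{0,\dots,m\}^V$. By (P), $F_a(z)\ge F_b(z)$ whenever $z_a=m$ and $z_b=0$.

For $y\in[0,m]^V$, let $Z$ have independent coordinates $Z_a\in\{\lfloor y_a\rfloor,\lceil y_a\rceil\}$ with $\E[Z_a]=y_a$. The function $G(y):=\E[F(Z)]$ is the piecewise multilinear interpolation of $F$, and it satisfies the hypotheses of Lemma~\ref{lem:balance}. Fix $y$ such that $G(y)$ is a constant vector. If $Z'$ is an independent copy of $Z$, then by \eqref{eq:spread},
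\begin{equation}\label{eq:two}
\E\|F(Z)-F(Z')\|^2=2\,\E\|F(Z)-G(y)\|^2\ge2\Big(\frac14-\eta\Big)^2 .
\end{equation}

Put $z^\circ_a:=\min\{\lfloor y_a\rfloor,m-1\}$. Every value of $Z$ has the form $z^\circ+\one_e$. This value is realized by taking $e_i=\{a:z_a^\circ\ge i\}$ for $i<m$, and $e_m=e$. Thus any two values of $Z$ are realized by data sets which differ in at most two rows. The left side of \eqref{eq:two} is therefore at most $(2\omega(T))^2$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:counts}, Lemma~\ref{lem:spread} and Proposition~\ref{prop:scores}}

\begin{proof}[Proof of Lemma~\ref{lem:counts}]
(a) Fix an anchor and a ranking, and let $P(S)$ be the result of letting this ranking act on the set $S$.

Suppose that $S\subseteq S'$. If an item is added to $S$, then it either lies in $S'$ already or is also the item added to $S'$. Hence $P(S)\subseteq P(S')$. Moreover, if an item is added to $S'$, then some item is added to $S$. Hence $|P(S')|-|P(S)|\le|S'|-|S|$.

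For arbitrary $S$ and $S'$, both $P(S)$ and $P(S')$ contain $P(S\cap S')$ and are contained in $P(S\cup S')$. It follows that
\[
|P(S)\,\triangle\,P(S')|\le|P(S\cup S')|-|P(S\cap S')|\le|S\,\triangle\,S'| .
\]
Changing one entry affects only its own batch. Immediately after that entry acts, the two versions of the set differ in at most two items. The remaining entries do not increase this number.

(b) Suppose that $b$ is added at some step in some batch. Then $a$ is eligible at that step and is preferred to $b$, so $a$ was already in the set. Thus every final set which contains $b$ also contains $a$.

Now consider one of the $B$ batches with anchor $a$. Here $b$ is never eligible, so the final set does not contain $b$. It does contain $a$. Otherwise, $a$ would be available at all $M$ steps, and $M$ distinct items other than $a$ would be added. Hence $z_a-z_b\ge B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
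Parts (a) and (b) hold for every offset.

(a) Changing $z_c$ by $1$ adds or removes one term $\pm1$ in each coordinate of \eqref{eq:phi}.

(b) The inner sum in \eqref{eq:phi} equals $z_a$ when $c=a$. Let $c\ne a$, and let $j$ be the lowest binary digit in which $a$ and $c$ differ. The function $s\mapsto H(c,s)H(a,s)$ does not depend on the digits of $s$ below $j$, and changes sign when digit $j$ is flipped. So on each block $[t2^{j+1},(t+1)2^{j+1})$, it is constant on the first half and takes the opposite value on the second half. Its partial sums are therefore at most $2^j$ in absolute value.

At most $2^{d-1-j}$ items $c$ correspond to a given $j$, so
\[
|\Phi_a(z)-\xi_a-z_a|\le\sum_{j=0}^{d-1}2^{d-1-j}\,2^j=\frac{dL}2 .
\]
If $z_a-z_b\ge B$, then $\Phi_a(z)-\Phi_b(z)\ge B-dL-(p-1)\ge1$, because $p\le L$.

(c) Let $\Lambda\subseteq\Z^V$ be the set of integer combinations of the vectors $(H(a,s))_{a\in V}$. Then $\Phi(z)-\xi\in\Lambda$ for every $z$. We first count the residues of $\Lambda$ modulo $p$. Expand
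\[
H(a,s)=\prod_{j=0}^{d-1}(1-2a_js_j)=\sum_{S\subseteq\{0,\dots,d-1\}}(-2)^{|S|}\prod_{j\in S}s_j\prod_{j\in S}a_j .
\]
It follows that every $v\in\Lambda$ can be written as
\[
v_a=\sum_Sm_S\,2^{|S|}\prod_{j\in S}a_j,
\]
with integers $m_S$ which do not depend on $a$. Modulo $p=2^k$, the terms with $|S|\ge k$ vanish, and each other term depends only on $m_S$ modulo $2^{k-|S|}$. So $\Lambda$ has at most $2^\Gamma$ residues modulo $p$.

The claim is trivial for $w>p$, so let $w\le p$. Choose $\xi$ uniformly at random. Fix a residue vector $v$ and a set $I$ of $w$ consecutive residues modulo $p$. The number $Y$ of items with $v_a+\xi_a\in I$ is binomial with parameters $M$ and $w/p$, so $\E[2^Y]=(1+w/p)^M\le e^{wM/p}$. By Markov's inequality,
\[
\mathbb P\Big(Y\ge\frac{2wM}p+3\Gamma\Big)\le\Big(\frac e4\Big)^{wM/p}2^{-3\Gamma}<2^{-3\Gamma}.
\]
There are at most $p^2$ sets $I$, counting all values of $w$. The term $S=\emptyset$ shows that $\Gamma\ge k$, so there are at most $2^{\Gamma+2k}\le2^{3\Gamma}$ pairs $(v,I)$. By the union bound, some offset works for all of them. Since $w$ consecutive integers reduce modulo $p$ to such a set $I$, this proves (c).
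\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scores}]
For neighbors, $|q_j-q_j'|\le1/n$ for all $j$. In the average defining $R_0(a)$, each unchanged user's term moves by at most $1/n$, and the changed user's term moves by at most $1$. Therefore
\[
\|R_0-R_0'\|_\infty\le2/n,\qquad|\Delta-\Delta'|\le4/n .
\]
This gives $|\tau-\tau'|\le1$ and $|\ell-\ell'|\le1$. Also, if $\ell\ge1$, then $\Delta\ge8/n$, so $R_0$ and $R_0'$ induce the same strict ranking.

(a) The two lists agree in their first $\min\{\ell,\ell'\}$ entries. They can differ only in the entry of the changed user and, if $\ell\ne\ell'$, in entry $\max\{\ell,\ell'\}$. Lemma~\ref{lem:counts}(a) gives $\|z-z'\|_1\le4$, and Lemma~\ref{lem:spread}(a) gives $\|x-x'\|_\infty\le4$.

(b) Every user's ranking puts $a$ above $b$. Moreover, $\rho_i(a)>\rho_i(b)$ for all $i$, so $R_0(a)\ge R_0(b)$, and this inequality is strict if $\ell\ge1$. Hence every entry of the list ranks $a$ above $b$. Now apply Lemma~\ref{lem:counts}(b) and Lemma~\ref{lem:spread}(b).

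(c) If $\tau\ge N$, then every entry is the ranking by $R_0$. The same two lemmas show that $x_a>x_b$ whenever $R_0(a)>R_0(b)$. The last claim follows because $R_0$ and $R_0'$ induce the same ranking.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main}, Theorem~\ref{thm:exact} and Proposition~\ref{prop:rate}}

We use Hoeffding's inequality \cite[Theorem 2.8]{BLM13}: the mean of $m$ independent variables in $[0,1]$ exceeds its expectation by at least $t$ with probability at most $e^{-2mt^2}$, and the same bound holds for the lower tail.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $k\le(1-\eps)d/2$, Hoeffding's inequality shows that at most $Le^{-\eps^2d/2}$ sets $S$ have $|S|\le k$. As $d\ge\ln M$, we obtain
\[
\Gamma\le dLe^{-\eps^2d/2}\le2dh^2M,\qquad p\ge\tfrac12M^{(1-\eps)/2}.
\]
We take $M_0$ large enough that $\Gamma\le hM$, $hp\ge1$ and $hM\ge1$, and enlarge it below as needed.

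(a) If all users rate $a$ above $b$, then $x_a>x_b$ by Proposition~\ref{prop:scores}(b). Hence $u_a\ge u_b$ and $\pi(a)>\pi(b)$. Since $Q$ is nondecreasing, $R^*(a)\ge R^*(b)$.

(b) The position $\pi(a)$ counts the items $b$ with $\pi(b)\le\pi(a)$. The indicator of this event equals $\psi((x_a-x_b)/(hp))$ unless $|x_a-x_b|<hp$. At most $2hp+1\le3hp$ integers lie within this distance of $x_a$. By Lemma~\ref{lem:spread}(c),
\[
\Big|u_a-\frac{\pi(a)}M\Big|\le\frac{6hM+3\Gamma}M\le9h .
\]
Thus, if $j=\pi(a)$, both $q_j=Q(j/M)$ and $R^*(a)$ lie between $Q(j/M-9h)$ and $Q(j/M+10h)$. The jumps of $Q$ have total size at most $1$. Each jump lies in the interval $[j/M-9h,\,j/M+10h]$ for at most $19hM+1\le20hM$ values of $j$. So
\[
\frac1M\sum_a|R^*(a)-q_{\pi(a)}|\le\frac1M\sum_{j=1}^M\big(Q(j/M+10h)-Q(j/M-9h)\big)\le20h .
\]
All of the differences on the left are at most $1$, and $(q_{\pi(a)})_a$ has law $\widehat\mu$. Therefore
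\[
W_2(\operatorname{law}(R^*),\widehat\mu)\le\sqrt{20h}=\sqrt{20}\,M^{-\eps^2/8},
\]
which is at most $M^{-\eps^2/9}$ for large $M$.

(c) Let $X,X'$ be neighbors. By Proposition~\ref{prop:scores}(a), each difference $x_a-x_b$ changes by at most $8$. Since $\psi$ is $\frac12$-Lipschitz, $|u_a-u_a'|\le4/(hp)$. The function $u\mapsto\frac1h\int_u^{u+h}Q$ is $\frac1h$-Lipschitz, and $\sup|Q-Q'|\le1/n$. Hence
\[
|\widetilde R(a)-\widetilde R'(a)|\le\frac4{h^2p}+\frac1n .
\]
By symmetry, assume that $\lambda\le\lambda'$, and write
\begin{align*}
R^*(a)-R^{*\prime}(a)={}&(1-\lambda)\big(\widetilde R(a)-\widetilde R'(a)\big)+\lambda\big(q_{\pi(a)}-q'_{\pi'(a)}\big)\\
&+(\lambda'-\lambda)\big(\widetilde R'(a)-q'_{\pi'(a)}\big).
\end{align*}
If $\lambda=0$, the second term vanishes. If $\lambda>0$, then $\tau,\tau'>N$, so $\pi=\pi'$ by Proposition~\ref{prop:scores}(c), and the second term is at most $1/n$ in absolute value. The third term is at most $1/N$ in absolute value, because $|\tau-\tau'|\le1$. Using $n\ge N\ge M$ and $\eps^2/2\le\eps/4$, we get
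\[
\omega(R^*)\le\frac4{h^2p}+\frac3N\le8M^{-1/2+3\eps/4}+\frac3M .
\]
This is at most $M^{-1/2+\eps}$ for large $M$.

(d) If $\Delta\ge9N/n$, then $\tau\ge9N/4-1\ge2N$. So $\lambda=1$, and $R^*=R$ by Proposition~\ref{prop:scores}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Property (S$_0$) holds by construction. Property (P) and the agreement with $R$ follow from parts (b) and (c) of Proposition~\ref{prop:scores}.

Since $6^2\le(3/2)^9$ and $k\le2d/9$, we have $6^k\le(3/2)^d$. Using $j_+\le3^j$ for all integers $j$, we get
\[
\Gamma\le\sum_S3^{k-|S|}=3^k\Big(\frac43\Big)^d\le2^{d-k}\le\frac{2M}p .
\]
Let $X,X'$ be neighbors. By Proposition~\ref{prop:scores}(a), the relative order of $a$ and $b$ can differ between $\pi$ and $\pi'$ only if $|x_a-x_b|\le8$. Lemma~\ref{lem:spread}(c) with $w=17$, together with $p\ge\frac12M^{2/9}$, gives
\[
|\pi(a)-\pi'(a)|\le\frac{34M}p+3\Gamma\le\frac{40M}p\le80M^{7/9}.
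\]

For the converse, apply Theorem~\ref{thm:lower} with $\eta=0$. On ranking data, $q_{\pi(a)}=\pi(a)/M$, so some item moves by at least $\frac M4\sqrt{2/M}=\sqrt{M/8}$ positions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
By Hoeffding's inequality and a union bound over $2M$ means, with probability at least $1-4Me^{-n\delta^2/32}$ we have
\[
\max_j|q_j-\bar q_j|\le\frac\delta8,\qquad
\max_a\Big|\frac1n\sum_{i=1}^n\bar q_{\rho_i(a)}-g(a)\Big|\le\frac\delta8 .
\]
On this event, $\|R_0-g\|_\infty\le\delta/4$. So $R_0$ orders the items as $g$ does, and $\Delta\ge\delta/2\ge9N/n$. It follows that $T=R$ and
\[
\|T-\theta\|^2=\frac1M\sum_{j=1}^M(q_j-\bar q_j)^2 .
\]
Off this event, $\|T-\theta\|\le1$. Each $q_j$ has mean $\bar q_j$ and variance at most $1/(4n)$, so Jensen's inequality completes the proof.
\end{proof}

\end{document}
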